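# Finding Sparsest Decision Equivalent Trees in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree can often be replaced by a smaller tree that makes the same prediction on every possible input. McTavish et al. compress ensembles by finding the sparsest such tree within a depth bound. They prove their solver correct, but the best known worst-case running time for this task is exponential in the number $k$ of leaves of the answer. We give the first subexponential exact algorithms. Up to factors polynomial in the input, they take time $2^{O(k\log\log k/\log k)}$ for continuous features and $2^{O(\sqrt k)}$ for binary features. Both are deterministic and respect any depth bound. Under the Exponential Time Hypothesis (ETH), the binary exponent is optimal up to a constant factor, and the continuous exponent is optimal up to a factor of $\log\log k$.

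## 1 Introduction

Many different decision trees draw the same decision boundary. Replacing each tree of an ensemble by its sparsest equivalent shrinks the model and changes none of its outputs. McTavish, Donnelly, Seltzer and Rudin [9] build a compression method on this fact. Their main theorem says that a modified optimal tree solver returns a sparsest equivalent tree within a given depth bound. It assumes that features have no deterministic dependencies and that trees have no impossible paths. It gives no running time, and the authors leave scaling to deeper trees as future work.

The problem is NP-hard [14]. To our knowledge, the best general upper bound comes from dynamic programming over all subregions of the feature space [3, 12]. This takes time $3^k$, up to polynomial factors, when the sparsest tree has $k$ leaves. We show that almost all of those subregions can be ignored.

We make three contributions.

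1. For continuous features, we find a sparsest form within any depth bound in time $2^{O(k\log\log k/\log k)}\,\mathrm{poly}(|T|)$, where $T$ is the input tree (Theorem 4.3). This covers the whole setting of the theorem in [9], and impossible paths are allowed.
2. For binary features, we reduce the time to $2^{O(\sqrt k)}\,\mathrm{poly}(|T|)$ (Theorem 4.6).
3. Under ETH, these exponents cannot be lowered to $o(k/\log k)$ and $o(\sqrt k)$, respectively (Theorem 5.1). Continuous features are therefore much harder than binary ones.

## 2 Related Work

**Hardness of Sparsest Forms.** Equivalence of two trees can be tested in quadratic time [13]. Finding the sparsest form is NP-hard [14] and hard to approximate [11]. Koch, Strassle and Tan [7] give a reduction that rules out time $2^{\sqrt{|T|}/\mathrm{polylog}|T|}$ under ETH. In the context of query learning, they ask whether its quadratic blowup can be made quasilinear. Theorem 4.6 shows that for tree minimization over binary features it cannot, unless ETH fails. Our binary lower bound uses their padded edge indicator, with one addition that removes the polylogarithmic loss.

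**Exact Algorithms.** Guijarro, Lavín and Raghavan [3] minimize a tree by dynamic programming over subcubes. Vidal and Schiffer [12] do the same over boxes. The restriction to thresholds at which the function changes is taken from [12]; see also [9]. Parameterized algorithms such as [6, 8] address a different task, fitting a finite dataset.

**Subexponential Algorithms on Tournaments.** Several ordering problems on tournaments have subexponential algorithms [1, 2]. Fomin and Pilipczuk [2] bound the number of small cuts by partition numbers and run a dynamic program over those cuts. Our binary algorithm follows this plan. Here, however, the tournament changes after every query and may contain large groups of tied vertices. We count states by a random decoding argument in the spirit of Paturi, Pudlák and Zane [10].

## 3 Preliminaries

The feature space is a product $\mathcal X=\prod_j\mathcal X_j$ with $\mathcal X_j\subseteq\mathbb R$, so there are no dependencies between features. Trees ask queries $x_j\le\theta$. The size $|T|$ is the number of leaves. Our algorithms only compare leaf labels for equality, so any label set is allowed.

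**Definition 3.1 (Sparsest Form [9]).** Two trees are *decision equivalent* if they agree on all of $\mathcal X$. The set $\mathrm{Sp}(T,d)$ consists of the smallest trees of depth at most $d$ that are decision equivalent to $T$.

**Grids.** The thresholds of $T$ cut each $\mathcal X_j$ into cells. Merge neighboring cells whenever $T$ never changes between them, and drop features left with one cell. Then $T$ defines a function $f$ on a finite grid. Every tree for $f$ extends to $\mathcal X$. Every tree equivalent to $T$ restricts to a tree for $f$, by fixing one value in each cell. Neither step increases size or depth, so we work on the grid.

A *box* is a product of intervals of the grid. We write $B_w$ for the box of points reaching node $w$. A tree is *$(B,e)$-optimal* if it is a smallest tree of depth at most $e$ that computes $f$ on $B$. We use three elementary facts.

- **(F1)** If two adjacent points have different labels, the unique query separating them lies on the paths of both. So a function that depends on $s$ features needs at least $s+1$ leaves.
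- **(F2)** In an optimal tree, each subtree is optimal for its box and remaining depth. Each query splits its box into two nonempty parts. No subtree queries a feature that $f$ ignores on that subtree's box, since fixing the feature would shrink the tree.
- **(F3)** Equality of two restrictions of $T$, and dependence on a feature, can be tested in polynomial time by comparing pairs of leaves. The set on which two restrictions differ is an explicit union of polynomially many boxes.

We are given a leaf budget $k$. By (F1), every tree for $f$ uses every grid threshold. We may therefore assume that there are fewer than $k$ thresholds, and hence fewer than $k$ features.

**Faces.** A box $B$ has a lower and an upper *side* for each feature. The *position* of a side is the corresponding endpoint. Its *face* consists of the points of $B$ at that position. Its *face function* maps $x\in B$ to the label of the projection of $x$ onto the face.

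## 4 Methods

Both algorithms rest on one observation (Section 4.1). We apply it to continuous features in Section 4.2 and to binary features in Section 4.3. Proofs are in Appendix A.

### 4.1 Simple Faces Coincide

A long path in a small tree must have mostly small subtrees hanging off it. A small subtree can only cut off faces whose functions are simple. Such faces are either few or nearly all alike.

**Lemma 4.1.** Take $N$ sides of a box whose face functions each depend on at most $t$ features. Then at least $N-4t-2$ of them have the same face function.

### 4.2 Sparsest Forms with Continuous Features

Suppose a node's box has few simple faces. We can recover the box by applying the few expensive queries on its path, and then peeling off simple faces until we reach the listed ones.

Suppose instead that it has many. Then $f$ equals one simple function near most of these faces, and the tree must decide which of them to cut off now and which to postpone. An exchange argument shows that these decisions can be made by a rule with a short description. The exceptions are features queried more than about $\log k$ times, and there are only $O(k/\log k)$ of those.

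**Lemma 4.2.** There is a polynomial-time decoder with the following property. If the trees in $\mathrm{Sp}(T,d)$ have at most $k$ leaves, then for one of them, the box of every node can be decoded from $T$, $k$ and a string of $O(k\log\log k/\log k)$ bits.

**Algorithm 1: SparsestForm$(T,d,k)$**

1. Decode every string of the length allowed by Lemma 4.2. Let $\mathcal F$ be the set of boxes obtained.
2. For $B\in\mathcal F$ and $0\le e\le\min(d,k)$, set $\mathrm{val}(B,e)=1$ if $f$ is constant on $B$. Otherwise, minimize $\mathrm{val}(B',e-1)+\mathrm{val}(B'',e-1)$ over the queries that split $B$ into boxes $B',B''\in\mathcal F$. The value is $\infty$ if $e=0$ or there is no such query.
3. Return the tree attaining the value of the whole grid at depth $\min(d,k)$, provided this value is at most $k$.

**Theorem 4.3.** Algorithm 1 returns a member of $\mathrm{Sp}(T,d)$ if some equivalent tree of depth at most $d$ has at most $k$ leaves. Otherwise it reports that none does. It runs in time $2^{O(k\log\log k/\log k)}\,\mathrm{poly}(|T|)$.

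By trying $k=1,2,\dots$, we may take $k$ to be the size of a sparsest form, whenever one exists. If $d\ge\mathrm{depth}(T)$, this size is at most $|T|$.

### 4.3 Sparsest Forms with Binary Features

Let $h$ be a restriction of $f$, and let $V(h)$ be the set of variables on which it depends. For a literal $a$, let $h_a$ be the restriction that makes $a$ true. The *cost* of $a$ is
$$c_h(a)=1+|V(h_a)|.$$
By (F1), this is a lower bound on the size of any tree for $h_a$.

Call $h$ *reachable* if there is a sequence $f=h_0,h_1,\dots,h_m=h$ with
$$h_i=(h_{i-1})_{\bar a_i},\qquad \sum_i c_{h_{i-1}}(a_i)\le k,$$
where each $a_i$ is a literal on a variable of $V(h_{i-1})$.

There can be exponentially many reachable functions, for example when $f$ is a disjunction. We remove this symmetry as follows. Literals $a,b$ on variables of $V(h)$ are *twins* if $h_a=h_b$. Twins have the same cost. A twin class is *large* if its size exceeds twice that cost.

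**Lemma 4.4.** The literals of the large classes lie on distinct variables. The function $h$ depends on the variables of a large class $A$ only through $\bigvee A$. The large classes have distinct sizes, and there are at most $\log_2k+1$ of them.

List the large classes as $A_1,\dots,A_q$ in order of size. Obtain $h^\circ$ from $h$ by replacing each $\bigvee A_i$ with a new variable $y_i$, and define
$$\mathrm{key}(h)=(h^\circ,|A_1|,\dots,|A_q|).$$
Functions with the same key differ only by renaming and negating variables.

**Lemma 4.5.** The reachable functions have at most $e^{19\sqrt k}\,k^{O(\log k)}$ distinct keys.

**Algorithm 2: Solve$(h,e,\beta)$**, for remaining depth $e$ and remaining budget $\beta$

1. If $e<0$ or $\beta<1$, return $\infty$. If $h$ is constant, return $1$.
2. If a value is cached for $(\mathrm{key}(h),e,\beta)$, return it.
3. Cache and return
$$\min_{x\in V(h)}\Big[\mathrm{Solve}\big(h_x,\,e-1,\,\beta-c_h(\bar x)\big)+\mathrm{Solve}\big(h_{\bar x},\,e-1,\,\beta-c_h(x)\big)\Big].$$

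**Theorem 4.6.** For binary features, the call $\mathrm{Solve}(f,\min(d,k),k)$ solves the problem of Theorem 4.3 in time $2^{O(\sqrt k)}\,\mathrm{poly}(|T|)$.

## 5 Lower Bounds

ETH states that 3-SAT on $N$ variables needs time $2^{\Omega(N)}$. It implies that Vertex Cover on $N$-vertex graphs of maximum degree three has no $2^{o(N)}$-time algorithm [4, 5]. We reduce from that problem.

**Theorem 5.1.** Assume ETH, and consider trees with labels in $\{0,1\}$ and depth bounds $d\ge\mathrm{depth}(T)$.

- (a) With binary features, no algorithm finds a member of $\mathrm{Sp}(T,d)$ in time $2^{o(\sqrt{|T|})}$, even when $d=|T|$.
- (b) With continuous features, no algorithm does so in time $2^{o(|T|/\log|T|)}$.

Sparsest forms have size $k\le|T|$ here, so both bounds also hold with $k$ in place of $|T|$.

## 6 Conclusion

Sparsest forms can be found exactly in subexponential time. Under ETH, the exponent is $\Theta(\sqrt k)$ for binary features, and it lies between $k/\log k$ and $k\log\log k/\log k$ for continuous features. Either algorithm can replace the solver in the compression method of [9].

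The gains are asymptotic and concern deep trees. For small $d$, enumerating the $k^{O(d)}$ boxes of depth at most $d$ remains faster. Two questions are open. One is whether the $\log\log k$ factor is necessary. The other is whether continuous features become easier without a depth bound, since our proof of Theorem 5.1(b) uses one.

## References

1. N. Alon, D. Lokshtanov, S. Saurabh. Fast FAST. ICALP 2009.
2. F. V. Fomin, M. Pilipczuk. Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph. ESA 2013. arXiv:1301.7314.
3. D. Guijarro, V. Lavín, V. Raghavan. Exact learning when irrelevant variables abound. Information Processing Letters, 1999.
4. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
5. D. S. Johnson, M. Szegedy. What are the least tractable instances of max independent set? SODA 1999.
6. S. G. Kobourov et al. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756.
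7. C. Koch, C. Strassle, L.-Y. Tan. Properly learning decision trees with queries is NP-hard. FOCS 2023. arXiv:2307.04093.
8. C. Komusiewicz, P. Kunz, F. Sommer, M. Sorge. On computing optimal tree ensembles. ICML 2023. arXiv:2306.04423.
9. H. McTavish, J. Donnelly, M. Seltzer, C. Rudin. Compressing collections of trees with decision equivalence. NeurIPS 2026. arXiv:2611.36758.
10. R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. FOCS 1997.
11. D. Sieling. Minimization of decision trees is hard to approximate. JCSS, 2008.
12. T. Vidal, M. Schiffer. Born-again tree ensembles. ICML 2020. arXiv:2003.11132.
13. H. Zantema. Decision trees: equivalence and propositional operations. Utrecht University technical report, 1998.
14. H. Zantema, H. L. Bodlaender. Finding small equivalent decision trees is hard. International Journal of Foundations of Computer Science, 2000.

## Appendix A: Theorem Proofs

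### A.1 Proof of Lemma 4.1

Take sides $a,b$ on different features. Suppose the face function of each ignores the feature of the other. Then both functions map $x$ to the label of its projection onto the intersection of the two faces, so they are equal.

For each side, list its opposite side and the sides of all features on which its face function depends. Each list has at most $2t+1$ entries. If two sides have different face functions, one is on the other's list.

Suppose the most common face function occurs $M$ times. Then at least $N(N-M)/2$ pairs have different face functions. Hence $N(N-M)/2\le N(2t+1)$, which gives $N-M\le4t+2$. ∎

### A.2 Proof of Lemma 4.2 and Theorem 4.3

Put
$$t=\lceil k^{1/4}\rceil,\qquad u=\lceil k^{3/4}\rceil,\qquad L=\lfloor(\log_2k)/14\rfloor.$$
We may assume that $k$ is large enough for $u\ge16(t+1)$ and $L\ge2$. For bounded $k$, every box has a code of bounded length.

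A side of a box is *cheap* if its face function depends on at most $t$ features. A box is *wide* if $f$ depends on more than $t$ features on it. A wide box is *crowded* if it has more than $u$ cheap sides. We use the same words for nodes.

By Lemma 4.1, all but at most $4t+2$ cheap sides of a crowded box $B$ share one face function. We call it the *background* of $B$. Since $B$ is wide, $f$ differs from the background somewhere. Let $Q_B$ be the smallest box containing all points of $B$ where it does. A side is *open* if its positions in $B$ and $Q_B$ differ. The *trim* on an open side is the query that cuts off exactly the part of $B$ beyond $Q_B$ on that side.

**The canonical tree.** Fix an order of the sides, and build a sparsest form $T^*$ from the top. At box $B$ with remaining depth $e$, consider the queries that are roots of $(B,e)$-optimal trees. If $B$ is crowded and some of these queries are trims, choose the trim on the least side. Otherwise choose any of them.

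We now encode $B_v$ for each node $v$ of $T^*$. "The path" means the path from the root to $v$.

**Case 1: $v$ is wide but not crowded.** Record each query on the path whose off-path subtree has more than $t$ leaves, together with its answer. There are at most $k/t$ of these. Also list the cheap sides of $B_v$ with their positions. This takes $O(k^{3/4}\log k)$ bits.

The decoder applies the recorded answers to the grid and obtains a box $C\supseteq B_v$. While $C$ has a cheap side that is not listed with its current position, the decoder deletes that face.

This preserves $C\supseteq B_v$. Indeed, if a cheap side of $C$ has the same position in $B_v$, then it is also cheap for $B_v$, so it is listed.

Now suppose $C\ne B_v$. Let $w$ be the first node on the path whose on-path child does not contain $C$. Then $C\subseteq B_w$, and the query at $w$ was not recorded. One face of $C$ lies in the box of the off-path child, whose subtree has at most $t$ leaves. That side is cheap, and its position differs from that in $B_v$, so the decoder continues. It therefore stops exactly at $B_v$.

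**Case 2: $v$ is crowded.** Let $w_0$ be the highest node such that every node from $w_0$ to $v$ is crowded. Its parent, if any, falls under Case 1. So $B_{w_0}$ has a code of $O(k^{3/4}\log k)$ bits. From it the decoder computes the background $g$ of $B_{w_0}$ and the set
$$X=\{x\in B_{w_0}: f(x)\ne g(x)\}.$$

At a crowded node, at least $u-4t-4\ge3u/4$ background sides are not on the queried feature. In each child, these sides keep their positions and have the restricted background as their face function. Since $3u/4>4t+2$, induction shows that every node from $w_0$ to $v$ has background $g$, restricted to its box. In particular, $B_v$ meets $X$.

A node in the subtree of $w_0$ is a *fork* if the boxes of both its children meet $X$. Consider a fork on the path, and a point $y\in X$ in its off-path child. Project $y$ onto any of the $3u/4$ or more faces just described. The projection stays in that child and has label $g(y)\ne f(y)$. So the off-path subtree queries at least $3u/8$ features. The path therefore has $O(k/u)$ forks. We record them with their answers.

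Let $H$ consist of the following features:

- those on which $g$ depends;
- those queried at forks on the path;
- those queried more than $L$ times in $T^*$.

Then $|H|=O(k/\log k)$. We record $H$ and the positions of $B_v$ on its features. This means choosing $O(k/\log k)$ features and oriented thresholds from $O(k)$ candidates, which takes $O(k\log\log k/\log k)$ bits.

Call the other features, and their sides, *light*. It remains to recover the positions of the light sides. Since $g$ ignores light features, (F2) gives the following.

> **(P)** If the box of a node below $w_0$ misses $X$, its subtree queries no light feature. Hence the subtree outputs $g(x)$ for every $x\in B_{w_0}$ that can be moved into that box by changing only light features.

Cut the path from $w_0$ to $v$ after each fork, forming $O(k/u)$ *segments*. Fix a segment, and let $z$ be its last node. At every other node of the segment, the off-path child misses $X$. So $Y=X\cap B_w$ is the same for all nodes $w$ of the segment. The decoder can compute $Y$ from the recorded forks, and hence its bounding box $Q$.

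**Claim A.1.** If a node $w\ne z$ of the segment queries a light feature, its query is a trim.

*Proof.* The off-path child is a slab of $B_w$ that misses $Y$, so it lies beyond $Q$ on an open side. Replace the query by the trim on that side. The off-path subtree is correct on the larger slab by (P), and the other subtree receives fewer points. So some $(B_w,e)$-optimal tree starts with a trim, where $e$ is the remaining depth. By the choice of $T^*$, the query at $w$ is a trim. ∎

Thus each light side that is open at the start of the segment is either trimmed to its position in $Q$, or left unchanged and still open at $z$. Let $D$ be the set of sides of the second kind. No other light side moves.

For a light side $a$ that is open at the start of the segment, let $q_a$ be its trim. Let $Y_a$ be the set of points of $Y$ on face $a$ of $Q$. For $b\in D$, let $U_b$ be the set of points of $Y$ whose path in $T^*$ asks $q_b$. Every such node on the path of a point of $Y$ lies in the subtree of $z$, because $b$ is open at $z$.

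We have $Y_b\subseteq U_b$. Indeed, if $y\in Y_b$, its neighbor just beyond $Q$ has label $g(y)\ne f(y)$, so (F1) applies.

**Claim A.2.** If a light side $a$ is trimmed in the segment, and $b\in D$ precedes $a$ in the order, then $Y_a\not\subseteq U_b$.

*Proof.* Suppose $Y_a\subseteq U_b$, and let $w$ be the node that trims $a$. Let $S_a$ and $S_b$ be the parts of $B_w$ beyond $Q$ on the two sides. Let $T'$ be the on-path subtree of $w$. Let $P$ be the set of nodes of $T'$ that ask $q_b$.

At $w$, replace $q_a$ by $q_b$, sending $S_b$ to the subtree that used to receive $S_a$. At each node of $P$, replace $q_b$ by $q_a$, sending the points of $S_a$ to the subtree that used to receive points of $S_b$. Size and depth are unchanged. We check the output at each $x\in B_w$.

- If $x\in S_b$, the output is $g(x)=f(x)$, by (P).
- If $x\notin S_a\cup S_b$, then $x$ reaches the same leaf as before.
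- If $x\in S_a\setminus S_b$, then $f(x)=g(x)$. Obtain $x'$ by moving the feature of $a$ to the position of side $a$ in $Q$. Then $x'\notin S_a\cup S_b$. By (F2), no query of $T'$ separates $x$ from $x'$. So $x$ follows the old path of $x'$ until it meets a node of $P$.
  - If it meets one, it enters the subtree that used to receive points of $S_b$. The output is $g(x)$, by (P).
  - If it meets none, the output is $f(x')$, and $x'\notin U_b$. If $x'$ were in $Y$, it would lie in $Y_a\subseteq U_b$. So $x'\notin Y$, and $f(x')=g(x')=g(x)$.

The new subtree at $w$ is optimal and starts with the trim on $b$. This contradicts the choice of $T^*$. ∎

Consequently, for each light side $a$ that is open at the start of the segment,
$$a\in D\iff Y_a\subseteq U_b\ \text{ for some } b\in D \text{ with } b\le a. \tag{1}$$
For the forward direction take $b=a$. The reverse direction is Claim A.2.

**Claim A.3.** There are at most $\sqrt k$ distinct sets $U_b$ with $b\in D$. Each is described, within $Y$, by a decision tree with fewer than $2L$ queries.

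*Proof.* Fix $b$, and let $S$ be the part of $B_z$ beyond $Q$ on side $b$. Call a fork in the subtree of $z$ *active* if its box meets $S$. A subtree whose box misses $Y$ or $S$ has no active fork.

Consider a subtree whose box meets both, and let $\kappa$ be its number of queries to the feature of $b$. Moving a point of $Y$ into $S$ along this feature changes its label, so $\kappa\ge1$. We show by induction that the subtree has at most $2\kappa-1$ active forks. Let $\kappa_1,\kappa_2$ be the counts in its two children.

- If its root queries the feature of $b$, there are at most $1+2\kappa_1+2\kappa_2=2\kappa-1$ active forks.
- If its root is a fork on another feature, both children meet $Y$ and $S$. There are at most $1+(2\kappa_1-1)+(2\kappa_2-1)=2\kappa-1$.
- Otherwise the root is not a fork, and only one child meets $Y$. The bound for that child applies.

Since $b$ is light, there are fewer than $2L$ active forks in all.

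In the subtree of $z$, delete the nodes whose boxes miss $Y$, and contract the nodes left with one child. The result is a binary tree $\Phi$ whose internal nodes are the forks. It does not depend on $b$, and the active forks form a top part of it.

Two points of $Y$ that leave this top part at the same place follow the same path in $T^*$ as far as a leaf or an inactive fork. No node at or below an inactive fork asks $q_b$, by (F2). So both points lie in $U_b$, or neither does.

Thus $U_b$ is described by a top part of $\Phi$ with its exits labeled 0 or 1. In preorder, this is a word of length less than $4L$ over three letters. There are at most $3^{4L}\le\sqrt k$ such words. ∎

For each distinct set $U_b$, we record its decision tree and the least side $b\in D$ that has this set. This takes $O(\sqrt k\log^2k)$ bits per segment, and $O(k^{3/4}\log^2k)$ bits in total.

The decoder processes the segments in order. In each one it evaluates (1), using (F3), and moves every open light side outside $D$ to its position in $Q$. Forks on the path move no light side. The decoder therefore ends with the light positions of $B_v$.

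**Case 3: $v$ is not wide.** Let $w$ be the highest node on the path that is not wide. By (F2), its subtree queries at most $t$ features. So $B_v$ differs on at most $t+1$ features from the box of the parent of $w$, or from the grid if $w$ is the root. The parent falls under Case 1 or Case 2. We append the differing positions to its code. This proves Lemma 4.2. ∎

**Proof of Theorem 4.3.** Every finite value in Algorithm 1 is the size of a correct tree of the stated depth. If sparsest forms have at most $k$ leaves, then $\mathcal F$ contains every box of $T^*$, so the optimum is attained. The running time is polynomial in $|\mathcal F|$ and $|T|$. ∎

### A.3 Proofs for Binary Features

**Proof of Lemma 4.4.** Let $A$ be a twin class of $h$. Its literals lie on different variables, since $h_x\ne h_{\bar x}$ for $x\in V(h)$. Their common restriction ignores all these variables and gives the value of $h$ whenever $\bigvee A$ holds. So $h$ depends on these variables only through $\bigvee A$.

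Suppose $a$ has a twin $b\ne a$, and $\bar a$ has a twin $b'\ne\bar a$. Then $h_a$ ignores the variable of $b$. So does $h_{\bar a}$, because
$$h_{\bar a}=h_{b'}=(h_{b'})_a=(h_a)_{b'}.$$
Then $h$ ignores that variable, a contradiction. Large classes have at least three members, so they lie on disjoint sets of variables.

Let $A\ne A'$ be large classes with $|A|\le|A'|$, and take $a\in A$ and $b\in A'$. If $h_a$ depended on one variable of $A'$, it would depend on all of them. Then $c_h(a)>|A'|\ge|A|$, which is impossible for a large class.

By the first paragraph of Section A.1, $h_b$ must therefore depend on the variable of $a$, and hence on all variables of $A$. So $|A'|>2c_h(b)>2|A|$. The remaining claims follow. ∎

**Proof of Lemma 4.5.** Give each literal $a$ an independent random *clock* $\tau_a$ with
$$\Pr[\tau_a\ge c]=e^{-c/\sqrt k}\qquad(c\ge0).$$
We define a process that takes the clocks and an *advice string* and outputs at most one key.

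The advice has two parts, each with at most $\log_2k+1$ entries:

- *designated* literals, each with an integer weight between $1$ and $k$;
- *jumps*, each consisting of a step number at most $k$ and a literal.

There are $k^{O(\log k)}$ advice strings. The variable of a designated literal receives that literal's weight, and every other variable has weight 1. Let $\tilde c_g(a)$ be one plus the total weight of $V(g_a)$. This quantity cannot increase when $g$ is restricted on other variables.

The process starts at $g=f$. If the advice lists a jump for the current step, the process makes that literal true. Otherwise, call a literal $a$ *ready* if it lies on an undesignated variable of $V(g)$ and $\tilde c_g(a)\le\tau_a$. The process makes the first ready literal false, or stops if there is none.

On stopping, it makes false all twins of designated literals that lie on undesignated variables. It renames the designated literals $y_1,y_2,\dots$ and outputs the resulting function with the weights. If these instructions are inconsistent, it outputs nothing.

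We show that for every reachable $h$, with probability at least $e^{-19\sqrt k}$, some advice produces $\mathrm{key}(h)$. Any fixed clocks produce only $k^{O(\log k)}$ outputs, so the lemma then follows by taking expectations.

*Choosing the designated literals.* Let $h_0,\dots,h_m$ and $a_1,\dots,a_m$ witness that $h$ is reachable. Put $V_i=V((h_{i-1})_{a_i})$. In each large class $A$ of $h$, designate a literal $r_A$ whose variable lies in the fewest sets $V_i$, and give it weight $|A|$. List these literals by increasing weight.

The weights add at most $\sum_A\sum_i|V_i\cap\mathrm{var}(A)|\le k$ to the total cost. Hence
$$\sum_i\tilde c_{h_{i-1}}(a_i)\le2k.$$
Let $E$ be the event that $\tau_{a_i}\ge\tilde c_{h_{i-1}}(a_i)$ for all $i$. Then $\Pr[E]\ge e^{-2\sqrt k}$.

Let $Z$ be the set of undesignated literals in the large classes. Let $h^*$ be $h$ with all of $Z$ made false. This is $h^\circ$ with the $y_i$ named by the designated literals. Call the $a_i$ and the literals of $Z$ *permitted*. Call all other literals on undesignated variables *forbidden*.

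*The guided run.* Define a run from $g=f$ by the following rule.

- If some forbidden literal $b$ on a variable of $V(g)\setminus V(h^*)$ has $|V(g_b)|\le|V(g)|/2$, jump by making the first such $b$ true.
- Otherwise, make the first ready permitted literal false, or stop if there is none.

This run depends only on the permitted clocks. It has at most $\log_2k+1$ jumps, and we use them as the advice. It never makes a permitted literal true and never fixes a variable of $V(h^*)$. So $h^*$ is always a restriction of $g$.

*On $E$, the guided run outputs $\mathrm{key}(h)$.* Let $g$ be its final function. Suppose some $a_i$ lies on a variable of $V(g)$, and take the least such $i$. Each earlier $a_{i'}$ has been made false or is ignored by $g$. So $g$ is a restriction of $h_{i-1}$, and $a_i$ is ready, a contradiction.

Hence $g$ is a restriction of $h$. Among the variables of $V(h)$, the run has only made some literals of $Z$ false.

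The remaining literals of $Z$ are twins in $g$ of their designated literals. Conversely, suppose $g_b=g_{r_A}$ for a literal $b\notin Z$ on an undesignated variable of $V(g)$.

- If $\bar b\in Z$, then $h^*$ is a restriction of $g_b=g_{r_A}$. So $h^*$ ignores $r_A$, which is false.
- Otherwise $h^*_b=h^*_{r_A}$. Substituting the disjunctions back gives $h_b=h_{r_A}$. So $b\in Z$, which is also false.

The last step of the process therefore produces $h^*$, and the output is $\mathrm{key}(h)$.

*The process is likely to follow the guided run.* Condition on the permitted clocks. For a forbidden literal $b$, let $\gamma_b$ be the minimum of $\tilde c_g(b)$ over the non-jump steps at which its variable lies in $V(g)$, including the stopping step. Put $\gamma_b=\infty$ if there is no such step. The process follows the guided run if $\tau_b<\gamma_b$ for every forbidden $b$.

For each integer $c\ge1$, at most $10c$ forbidden literals have $\gamma_b\le c$. There are two kinds.

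- Suppose the variable of $b$ lies outside $V(h^*)$. No jump was available at the step that attains $\gamma_b$, so $|V(g)|<2c$ there. The sets $V(g)$ decrease along the run. So all such literals lie on fewer than $2c$ variables, and there are at most $4c$ of them.
- Suppose the variable of $b$ lies in $V(h^*)$. Then $\gamma_b\ge\tilde c_{h^*}(b)=c_h(b)$. The twin class of $b$ in $h$ is not large, so it has at most $2c$ members. By Lemma 4.1 with $t=c-1$, there are at most $6c$ such literals.

So the $i$-th smallest $\gamma_b$ is at least $i/10$. The conditional probability that the process follows the guided run is at least
$$\prod_{i\ge1}\big(1-e^{-i/(10\sqrt k)}\big)\ \ge\ \exp\!\Big(\int_0^\infty\ln\big(1-e^{-x/(10\sqrt k)}\big)\,dx\Big)=e^{-10\pi^2\sqrt k/6}.$$
Multiplying by $\Pr[E]$ gives at least $e^{-19\sqrt k}$. ∎

**Proof of Theorem 4.6.** Without the cache, the value of Solve is invariant under renaming and negating variables. So the cache changes no value. Every finite value is the size of a tree for $h$ of depth at most $e$.

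If the smallest such tree has at most $\beta$ leaves, Solve returns its size. To see this, let $x$ be its root, and let $s_1$ and $s_0$ be the sizes of its subtrees for $h_x$ and $h_{\bar x}$. By (F1),
$$s_1\le\beta-c_h(\bar x),\qquad s_0\le\beta-c_h(x),$$
so induction applies. Following the minimizing choices recovers the tree.

Every call with $\beta\ge1$ is made on a reachable function. By Lemma 4.5, the cache has $2^{O(\sqrt k)}$ entries. Keys can be computed and compared in polynomial time by (F3), which gives the time bound. ∎

### A.4 Proof of Theorem 5.1

Let $G$ have $N$ vertices, $m$ edges and maximum degree three. In this section we count internal nodes, which number one fewer than the leaves.

**(a)** Put $\ell=8N+1$. Each vertex $v$ has a variable $x_v$ and $\ell$ *padding* variables. There is one further variable $s$. Let $f=1$ exactly in the following two cases:

- $s=0$ and exactly one $x_v$ equals 1;
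- $s=1$, the set $\{v:x_v=1\}$ is an edge, and all padding variables of both its endpoints equal 1.

The second case is the function of [7].

*Upper bound.* Given a vertex cover $C$, order the vertices with $C$ first. Read the $x_v$ in order until the first 1, and output 0 if there is none. If the first 1 is at $v$, check that all later non-neighbors are 0, and then query $s$.

- If $s=0$, check that the later neighbors are 0.
- If $s=1$ and $v$ has no later neighbor, output 0. This covers all $v\notin C$.
- Otherwise, check the padding of $v$ and read its later neighbors, using at most seven nodes for the latter. If exactly one neighbor is 1, check its padding.

This tree has at most $\binom{N+1}2+\ell(m+|C|)+8N$ internal nodes. Taking $C$ to be all vertices gives an input tree $T$ of size $O(N^2)$.

*Lower bound.* Consider any tree for $f$. The path of the all-zero input queries every $x_v$. By (F1), the subtree hanging off the $i$-th of them queries the remaining $N-i$. So there are at least $\binom{N+1}2$ queries to the $x_v$.

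Next follow the input with $s=1$ and all other variables 0. For an edge $uv$, change all variables of $u$ and $v$ to 1. The new input has label 1, so it leaves this path at the first query to a variable of $u$ or $v$. Assign the edge to that endpoint.

Suppose $r\ge1$ edges are assigned to $u$. They all leave at one node. By (F1), that node and its off-path subtree contain at least $\ell(1+r)$ padding queries. The vertices that are assigned edges form a cover. So there are at least $\ell(m+\mathrm{vc}(G))$ padding queries in total, where $\mathrm{vc}(G)$ is the minimum size of a vertex cover.

Since $\ell>8N$, the size of a sparsest form determines $\mathrm{vc}(G)$. An algorithm with running time $2^{o(\sqrt{|T|})}$ would find it in time $2^{o(N)}$. ∎

**(b)** We ask whether $G$ has a vertex cover of size $K$, where $1\le K\le N$. Properly color the edges with four colors, using the constructive form of Vizing's theorem.

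*Construction.* Choose $\lambda$ with $N<2^\lambda\le2N$. Let $R$ be a complete binary tree of depth $\lambda+2$ in which every internal node queries its own binary feature. Call the four subtrees at depth two the *parts*.

In part $i$, reserve one leaf for each edge of color $i$. This *edge leaf* is owned by both endpoints. Reserve one further leaf for each vertex that has no edge of color $i$, owned by that vertex. Each vertex now owns exactly one leaf in each part, and each part has an unowned leaf.

Each vertex $j$ receives a continuous feature $x_j$. For this vertex, mark its four leaves with the number 1. Mark the $4\lambda$ nodes that hang off the paths to those leaves with the distinct numbers $2,\dots,4\lambda+1$. Every leaf $e$ has exactly one such mark on its path from the root. Call it $\theta_j(e)$.

Give each part $3N$ binary *guard* features. Give each edge leaf two private binary features, and each other leaf one.

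The input tree $T$ walks down $R$ and performs the following tests.

- On entering a part, it tests that each guard of that part equals 1.
- On entering a node marked $\theta$ for $j$, it tests that $x_j>\theta$.
- On entering a leaf, it tests that each private feature of that leaf equals 1.

It outputs 0 at the first failed test, and 1 if all tests pass.

Let $n=O(N\log N)$ be the number of distinct queries in $T$. Only the queries $x_j\le1$ are repeated, each occurring four times, so $T$ has $n+3N$ internal nodes. Put $d_0=\lambda+4N+3$. The accepting path for a leaf of $R$ has length $d_0+1$ if it is an edge leaf, and $d_0$ otherwise.

We claim that $G$ has a cover of size $K$ if and only if some equivalent tree has depth at most $d_0+K$ and at most $n+3(N-K)$ internal nodes. Since $|T|=O(N\log N)$, this proves (b).

*From a cover to a tree.* For each $j$ in the cover, delete the four queries $x_j\le1$ and place one copy above the root. This is correct, because $x_j\le1$ forces label 0. It saves $3K$ nodes. Every path grows by at most $K$, and the path for an edge leaf grows by at most $K-1$.

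*From a tree to a cover.* For each leaf $e$ of $R$, define its *corner point* as follows. The features on the path to $e$ in $R$ lead to $e$. All guards and the private features of $e$ equal 1. All other binary features equal 0. Finally, $x_j=\theta_j(e)+1$ for every $j$.

This point has label 1. For each query on its path in $T$, crossing that threshold alone gives label 0. By (F1), every equivalent tree asks all these *needed* queries on the path of that point. In particular, it contains all $n$ queries. A tree within the stated bounds therefore has at most $3(N-K)<3N$ repeated occurrences of queries. Fix such a tree.

Call a node *shared* if corner points from two different parts reach it. We show that no shared node queries a guard or separates two corner points of the same part. Take a highest counterexample. Its ancestors are shared, so no guard is queried above it.

- Suppose it separates two corner points of one part. Then both its subtrees query all $3N$ guards of that part.
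- Suppose it queries a guard. Take a corner point that reaches it and belongs to a part other than the guard's, and make a copy with this guard set to 0. The two points enter different subtrees, and both need all $3N$ guards of their own part.

Either case gives too many repeats. It follows that a shared node reached by one corner point of a part is reached by all corner points of that part.

For each vertex $j$ and each part, pick a node that asks $x_j\le1$ on the path of the corner point of the leaf that $j$ owns there. Let $\mu(w)\le4$ be the number of times node $w$ is picked. There are $4N-\sum_w(\mu(w)-1)$ picked nodes, where the sum is over picked nodes, and they ask only $N$ distinct queries. The bound on repeats gives
$$\sum_w(\mu(w)-1)\ge3K.$$

A node with $\mu(w)\ge2$ is shared. So it lies on the path of the corner point of a fixed unowned leaf in each of $\mu(w)$ parts. Those points need no query $x_j\le1$, and each has room for only $K$ unneeded queries. Hence
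$$\sum_{\mu(w)\ge2}\mu(w)\le4K.$$

Now $\mu-1\le3\mu/4$, with equality only when $\mu=4$. So exactly $K$ nodes have $\mu(w)=4$. They ask $x_j\le1$ for $K$ distinct vertices $j$, and every corner point passes through all of them.

The corner point of an edge leaf has room for only $K-1$ unneeded queries. So it needs one of these $K$ queries, which means that one of the $K$ vertices is an endpoint of its edge. These vertices form a vertex cover. ∎
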